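# On Egalitarian Coalitional Manipulation for Shortlisting: Ties Broken by Lot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredereck, Kaczmarczyk, and Niedermeier studied coalitional manipulation of $\ell$-Bloc elections under deterministic tie-breaking and left randomized tie-breaking open. We investigate how far their tractability results extend to uniformly random tie-breaking, with $\ell$ part of the input. Utilitarian manipulation stays polynomial. Maximizing the expected egalitarian value, however, is strongly NP-complete for two manipulators and three seats, whereas their deterministic variants are polynomial whenever both numbers are fixed. For unary utilities, neither number can be lowered unless the Exponential Time Hypothesis (ETH) fails. For two seats and 0/1 utilities, the problem is fixed-parameter tractable in the number of manipulators, but ETH forces an at least doubly exponential dependence. Finally, extending their general fixed-parameter result to random tie-breaking would give, for every $\varepsilon>0$, an $O(H^\varepsilon)$-time test for solutions up to $H$ of Diophantine equations with fixed degree, a fixed number of variables, and coefficients bounded by $H$.

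## 1 Introduction

A film club will screen two of six films. Every member approves five films, and ties are settled by lot. All six are level when the last two members, Ann and Bob, are about to vote. Ann gives utility 3 to the thriller and 0 to the musical, and Bob does the opposite. Both give utility 1 to each of the four comedies. They agree to judge a program by the total utility of whoever likes it less.

The best program is the thriller with the musical, which has value 3. But Ann and Bob can eliminate only two films, so at least four enter the lottery. Eliminating two comedies gives expected value $(3+4\cdot1+2)/6=3/2$. Eliminating one comedy and one favorite also gives $3/2$. Their optimal strategy is to eliminate both favorites, which guarantees value 2. Thus, a coalition facing a lottery has to design a whole pool of tied candidates, and the best pool may be disjoint from the best group of winners.

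The example uses the shortlisting model of Bredereck, Kaczmarczyk, and Niedermeier [4], in which $r$ manipulators influence the choice of $k$ winners. They consider lexicographic, optimistic, and pessimistic tie-breaking. They show that utilitarian manipulation is polynomial-time solvable. Egalitarian manipulation is NP-hard and W[1]-hard for $r+k$, but fixed-parameter tractable for $r+u_{\mathrm{diff}}$, where $u_{\mathrm{diff}}$ is the number of distinct utility values. They name randomized tie-breaking as a direction for further work.

**Our Contributions.** We consider uniformly random tie-breaking, with the number $\ell$ of approvals per vote given in the input. The utilitarian and candidate-wise egalitarian variants remain polynomial. For the expected egalitarian value, we prove three limits.

1. Manipulation is strongly NP-complete for all fixed $r\ge2$ and $k\ge3$ (Theorem 1). For $k\le2$, fixed $r$, and unary utilities, we give a subexponential algorithm (Theorem 2). Under ETH, this determines exactly which fixed pairs $(r,k)$ are NP-hard with unary utilities.
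2. Under ETH, there is no algorithm with running time $2^{2^{o(r)}}|I|^{O(1)}$ on instances $I$, even for $k=2$ and 0/1 utilities (Theorem 3). The integer programs of [4] have a number of variables exponential in $r$, which makes their time bound at least doubly exponential. No algorithm that also covers the lottery can avoid such a dependence.
3. With $k=4$, the problem captures the maximization of quartic polynomials over bounded integers, with $r+u_{\mathrm{diff}}$ polynomial in the number of variables (Theorem 4). Fixed-parameter tractability for $r+u_{\mathrm{diff}}$ would therefore give very fast algorithms for bounded Diophantine equations. This is a barrier only: we do not refute fixed-parameter tractability under a standard hypothesis.

**Related Work.** The closest lower bounds are those of [4, Corollary 3], which hold for every tie-breaking rule. They come from the difficulty of finding one good group of winners, which disappears for constant $k$. In our hard instances, all groups can be listed and every manipulation can be evaluated in polynomial time.

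Expected-utility manipulation under random tie-breaking was studied by Obraztsova, Elkind, and Hazon [10] for single-winner elections. Obraztsova, Zick, and Elkind [11] gave polynomial-time algorithms for one manipulator in multiwinner elections, for $\ell$-Approval and for scoring rules with a constant number of winners.

Our proofs use several familiar ideas. Encoding edges by distinct pairwise sums (Sidon sets) is standard. Representing sparse graphs with logarithmically many coordinates goes back to Alon [1], and Cygan, Pilipczuk, and Pilipczuk [5] derive a doubly exponential lower bound from a reduction with a logarithmic parameter. Estimating marginal values and guessing cell counts appear in the approximation schemes of Arora, Karger, and Karpinski [2] and Bender et al. [3]. We combine these two ideas with an exchange argument to obtain an exact algorithm.

**Organization.** Section 2 fixes notation. Section 3 defines the problem and provides two tools. Section 4 contains the complexity results, and Section 5 summarizes them.

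## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$. For a function $u$ and a set $S$, write $u(S)=\sum_{c\in S}u(c)$.

An election $(C,V)$ has $m$ candidates and $n$ votes. Under $\ell$-Bloc, with $\ell<m$, each vote gives one point to each of $\ell$ candidates and *vetoes* the rest. Following [4], we call a set of $k$ candidates a *$k$-egroup*. It is *co-winning* if no candidate outside it has a higher score than one inside it.

The manipulators have utility functions $u_1,\dots,u_r\colon C\to\mathbb N$. The *type* of a candidate $c$ is $(u_1(c),\dots,u_r(c))$. The three evaluations from [4] are
$$
\operatorname{util}(S)=\sum_i u_i(S),\qquad
\operatorname{egal}(S)=\min_i u_i(S),\qquad
\operatorname{candegal}(S)=\sum_{c\in S}\min_i u_i(c).
$$
Lexicographic tie-breaking follows a fixed order of the candidates. Optimistic and pessimistic tie-breaking select a co-winning egroup of maximum and minimum value, respectively.

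CLIQUE asks whether an $N$-vertex graph has $h$ pairwise adjacent vertices. It is NP-complete. ETH implies that neither 3-SAT with $N$ variables nor CLIQUE can be solved in $2^{o(N)}$ time [6].

## 3 Model for Random Tie-Breaking

The rule $\mathcal F_{\mathrm{rand}}$ draws a co-winning $k$-egroup uniformly at random. Let $z$ be the $k$-th highest score, let $C^+$ contain the candidates with score above $z$, and let the *pool* $P$ contain those with score exactly $z$. The outcome is $C^+$ together with a uniformly random $(k-|C^+|)$-subset of $P$.

> **$\ell$-Bloc-$\mathcal F_{\mathrm{rand}}$-eval-Coalitional Manipulation (Random-eval-CM)**
>
> **Input:** An election $(C,V)$, positive integers $\ell,k<m$, utility functions $u_1,\dots,u_r$, and a rational threshold $q$.
>
> **Question:** Can the manipulators add $r$ votes so that the outcome $S$ satisfies $\mathbb E[\operatorname{eval}(S)]\ge q$?

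In the egalitarian variant, the minimum is taken after the draw. Utilities are binary encoded unless stated otherwise. Our reductions use large $\ell$. This is necessary when $r$ and $k$ are fixed, since constant $\ell$ would then allow exhaustive search.

### 3.1 Reachable Outcomes

Fix $z\in\{0,\dots,n+r\}$. The *deficit* of a candidate $c$ is $z-\operatorname{score}_V(c)$. There are $r+3$ *deficit classes*: negative deficit, each of $0,\dots,r$, and deficit above $r$. A *labeling* marks every candidate as above, at, or below $z$. It is *realizable* if some manipulation produces scores consistent with it.

**Lemma 1.** *Realizability depends only on how often each label occurs in each deficit class. It is described by linear constraints on these numbers with coefficients of absolute value at most $r$. Given permitted labels for each candidate, a total count for each label, and a profit for each candidate–label pair, a realizable labeling of maximum profit can be found in polynomial time.*

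*Proof.* The manipulators can add $a(c)$ points to each candidate $c$ if and only if $0\le a(c)\le r$ for all $c$ and $a(C)=\ell r$. For sufficiency, list each $c$ consecutively $a(c)$ times and deal the list cyclically to the manipulators.

A label restricts $a(c)$ to an integer subinterval of $[0,r]$ determined by the deficit class. A labeling is therefore realizable exactly if all its intervals are nonempty and $\ell r$ lies between the sum of their lower ends and the sum of their upper ends. To optimize, use dynamic programming over the candidates, recording these two sums and the label counts. ∎

### 3.2 Choosing a Pool

All our lower bounds pass through the following problem.

> **Pool Selection**
>
> **Input:** A set $X$, utilities $u_1,\dots,u_r\colon X\to\mathbb Z$, bonuses $w\colon X\to\mathbb Z$, a set $X_0\subseteq X$ of forced candidates, and integers $k,b$ with $\max(k,|X_0|)\le b\le|X|$.
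>
> **Task:** Maximize $F(T)+w(T)$ over all $T$ with $X_0\subseteq T\subseteq X$ and $|T|=b$, where
> $$F(T)=\sum_{S\subseteq T,\ |S|=k}\operatorname{egal}(S).$$

**Lemma 2.** *For fixed $k'\ge k$, an instance of Pool Selection can be transformed in polynomial time into an instance of Random-egal-CM with $r$ manipulators and $k'$ seats. The new optimum is an efficiently computable, strictly increasing affine function of the old one. Moreover:*

1. *The new utilities are polynomially bounded in $|X|$ and the absolute values of the old utilities and bonuses.*
2. *Candidates that agree in type, bonus, and membership in $X_0$ receive equal types. Added candidates have utility zero.*
3. *If $w=0$, $X_0=\emptyset$, and the utilities are nonnegative, then the utilities are unchanged.*

*Proof.* **Forced candidates and bonuses.** The number $Z=kb^k\max_{i,c}|u_i(c)|+b\max_c|w(c)|$ bounds $|F(T)+w(T)|$. After adding $2Z+1$ to the bonus of every forced candidate, each optimal $b$-set contains $X_0$. We can thus drop this constraint.

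Each member of $T$ lies in $\beta=\binom{b-1}{k-1}$ of its $k$-subsets. Replace each $u_i$ by $\beta u_i+w+c_0$, where the common constant $c_0$ makes all values nonnegative. The new function $F$ equals $\beta$ times the old objective, plus a constant. In the situation of item 3, skip both steps.

Next, add between 1 and $r$ candidates of utility zero so that $|X|-b=r\eta$ for an integer $\eta\ge1$. The optimum is unchanged, because an added candidate in $T$ can be replaced by an unused original one without loss.

**Election.** Let $C$ consist of $X$ and $k'-k$ further candidates of utility zero. Set $\ell=|C|-\eta$. Arrange $X$ on a cycle. For each cyclic interval of length $\eta$, create $r+1$ votes that veto exactly this interval. All members of $X$ then have the same score, and the further candidates lead them by more than $r$ points.

**Correctness.** The further candidates always win. The manipulators veto at most $r\eta$ members of $X$. Hence the other $k$ seats are drawn from the set $T\subseteq X$ of candidates that no manipulator vetoes, and $|T|\ge b$. Every $b$-set $T$ is attainable and has expected value $F(T)/\binom bk$. The value of a larger pool is the average of the values of its $b$-subsets, so larger pools do not help. ∎

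## 4 Complexity of Coalitional Manipulation

### 4.1 Utilitarian and Candidate-Wise Egalitarian: Lotteries Are Easy

**Proposition 1.** *Random-util-CM and Random-candegal-CM are polynomial-time solvable. So is Random-egal-CM if $r=1$ or $k=1$.*

*Proof.* In all these cases, $\operatorname{eval}(S)=v(S)$ for a single function $v$ on the candidates. Enumerate $z$, $a=|C^+|$, and $b=|P|$ with $a<k\le a+b$. The expected value is $v(C^+)+\frac{k-a}{b}v(P)$, which we maximize by Lemma 1. ∎

The next bounds serve as benchmarks for the egalitarian case.

**Proposition 2.** *Egalitarian coalitional manipulation of $\ell$-Bloc is solvable*

1. *in $|I|^{O(rk)}$ time for lexicographic, optimistic, and pessimistic tie-breaking;*
2. *in $m^{O(r\,u_{\mathrm{diff}}^r)}|I|^{O(1)}$ time for $\mathcal F_{\mathrm{rand}}$;*
3. *in $f(r)|I|^{O(1)}$ time for $\mathcal F_{\mathrm{rand}}$ and some computable $f$, if $k=2$ and all utilities are 0 or 1.*

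*Proof.* (1) Enumerate $z$ and $C^+$. For optimistic tie-breaking, also enumerate the remaining winners and require them to be in the pool. For lexicographic tie-breaking, do the same, and exclude from the pool every other candidate that precedes one of them.

For pessimistic tie-breaking, enumerate for each manipulator $i$ the set $S_i$ of its $k-|C^+|$ worst pool members. Require $S_i$ to be in the pool, and exclude all candidates outside $S_i$ that $i$ values less than some member of $S_i$. The value is then $\min_i u_i(C^+\cup S_i)$. In each case, Lemma 1 tests feasibility.

(2) Enumerate $z$ and the label counts for every combination of type and deficit class. Compute the expectation by summing over the possible type counts of the draw, weighted by their hypergeometric probabilities.

(3) If $|C^+|=1$, enumerate $z$, $C^+$, and $|P|$. The expectation is then additive over $P$, so Lemma 1 applies.

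If $C^+=\emptyset$, enumerate $z$ and $|P|$. Use one variable for the number of pool members in each combination of type and deficit class. There are at most $(r+3)2^r$ variables. The constraints have coefficients bounded by $r$, and $2F(P)$ is a quadratic polynomial with bounded integer coefficients. Lokshtanov [8] shows that integer quadratic programming under linear constraints is fixed-parameter tractable in the number of variables plus the largest absolute coefficient, not counting right-hand sides. The claim follows. ∎

### 4.2 Egalitarian: Two Manipulators and Three Seats Are Hard

Two manipulators with opposite utilities evaluate an egroup by the absolute value of a sum. We force suitable candidates into the pool, so that averaging over the third winner creates a convex function of the sum of the other two. We then hide a graph in small perturbations of a parabola.

**Theorem 1.** *For all fixed $r\ge2$ and $k\ge3$, Random-egal-CM is strongly NP-complete.*

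*Proof.* A manipulation can be evaluated by listing at most $m^k$ egroups, so the problem is in NP. For hardness, it suffices to reduce to Pool Selection with $r=2$, $k=3$, and polynomially bounded numbers. We can then duplicate a utility function to increase $r$ and apply Lemma 2 to increase $k$.

Let $(G,h)$ be a CLIQUE instance with vertex set $[N]$ and $2\le h\le N$.

**Utility functions.** Every candidate $c$ has an integer position $x_c$. Set $u_1(c)=x_c$ and $u_2(c)=-x_c$. Then $\operatorname{egal}(S)=-|x(S)|$.

**Candidates.** For each vertex $v$, create a *vertex candidate* at position $x_v=v+2Nv^2$. For distinct $v,v'$, the sum $x_v+x_{v'}$ determines $v+v'$ and $v^2+v'^2$, and hence the pair $\{v,v'\}$. Define $e(s)=1$ if $s=x_v+x_{v'}$ for an edge $\{v,v'\}$, and $e(s)=0$ otherwise.

Put $L=x_N$ and $\sigma=3hL$. Create one *slack candidate* at each integer position in $[2hL,\sigma]$.

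Finally, for every $t\in[2\sigma-1]$, create
$$\mu(t)=2-e(t-1)+2e(t)-e(t+1)\in\{0,\dots,4\}$$
forced candidates at position $-t$. Set $b=|X_0|+h+1$. A feasible pool is thus $X_0\cup Y$, where $Y$ consists of $h+1$ vertex or slack candidates.

**Value of a pool.** Let $g(s)=\sum_t\mu(t)|s-t|$. For $s\in[2\sigma-1]$, we have
$$g(s-1)-2g(s)+g(s+1)=2\mu(s).$$
The function $2s^2-2e(s)$ has the same second differences. Hence there are polynomially bounded integers $\gamma,\gamma_0$ with
$$g(s)=2s^2-2e(s)+\gamma s+\gamma_0\qquad(s=0,\dots,2\sigma).\tag{1}$$

Split the triples in $X_0\cup Y$ by their number of members in $Y$. Triples with no such member contribute a constant. Triples with two contribute $-\sum_{\{c,c'\}\subseteq Y}g(x_c+x_{c'})$. Since all positions in $Y$ are positive, the triples with one or three together contribute $-\alpha(Y)$, where
$$\alpha(c)=\sum_{\{a,a'\}\subseteq X_0}|x_c+x_a+x_{a'}|+\binom h2x_c .$$
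Also, as $|Y|=h+1$,
$$\sum_{\{c,c'\}\subseteq Y}(x_c+x_{c'})^2=x(Y)^2+(h-1)\sum_{c\in Y}x_c^2.\tag{2}$$

Give the forced candidates bonus zero, and give every other candidate the bonus
$$w(c)=\alpha(c)+2(h-1)x_c^2+\gamma hx_c+4\sigma x_c .$$
By (1) and (2), the objective equals a computable constant plus $2\Psi(Y)$, where
$$\Psi(Y)=\sum_{\{c,c'\}\subseteq Y}e(x_c+x_{c'})-\bigl(x(Y)-\sigma\bigr)^2 .$$

**Correctness.** If $Y$ has no slack candidate, then $x(Y)\le2hL$. If it has at least two, then $x(Y)\ge4hL$. In both cases, $\Psi(Y)\le\binom{h+1}2-h^2L^2\le0$.

Otherwise, $Y$ has one slack candidate and $h$ vertex candidates. Pairs containing the slack candidate have sum above $2L$, so $e$ vanishes on them. Thus $\Psi(Y)$ is at most the number of edges among the $h$ vertices. The positions of these vertices sum to at most $hL$, so some choice of the slack candidate gives $x(Y)=\sigma$ and attains this bound.

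Therefore $\max_Y\Psi(Y)\ge\binom h2$ if and only if $G$ has an $h$-clique. The number of candidates and all numerical values are polynomial in $N$. ∎

### 4.3 Egalitarian: The Third Seat Is Needed

**Theorem 2.** *Fix $r$, and let $W\ge1$ bound the utility values. For $k\le2$, Random-egal-CM is solvable in $2^{2^{O(\sqrt{\log(mW)})}}\,|I|^{O(1)}$ time.*

Define $K(x,y)=\min_i(u_i(x)+u_i(y))$ for candidates $x,y$. The interaction between replacing $x'$ by $x$ and replacing $y'$ by $y$ is
$$Q(x,x';y,y')=K(x,y)-K(x',y)-K(x,y')+K(x',y').$$
Let $\Omega(A,B)$ be the maximum of $|Q(x,x';y,y')|$ over $x,x'\in A$ and $y,y'\in B$, or zero if a set is empty. It is a symmetric, integer-valued function bounded by $4W$, and it cannot increase when we pass to subsets.

**Lemma 3.** *Given candidate sets $A,B$ and an integer $t\ge1$, one can partition $A$ in polynomial time into at most $(4t+1)^r$ cells $A'$, each satisfying $\Omega(A',B)\le\Omega(A,B)/t$.*

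*Proof.* Assume $\omega=\Omega(A,B)>0$, and fix $x_0\in A$ and $y_0\in B$. The function $K'(x,y)=Q(x,x_0;y,y_0)$ satisfies $|K'|\le\omega$ on $A\times B$. It differs from $K$ by a function of $x$ plus a function of $y$. So it yields the same $Q$ and has the form
$$K'(x,y)=\min_i\bigl(a_i(x)+b_i(y)\bigr).$$
Shift constants between $a_i$ and $b_i$ so that $\min_{x\in A}a_i(x)=0$. Then $b_i\ge-\omega$ on $B$. Truncating each $a_i$ at $2\omega$ does not change $K'$, because a truncated term is still at least $\omega$.

After truncation, group the members of $A$ by the vector $(\lfloor2t\,a_i(x)/\omega\rfloor)_{i\in[r]}$. For $x,x'$ in one cell and $y\in B$, we have $|K'(x,y)-K'(x',y)|\le\omega/(2t)$. The claim follows. ∎

*Proof of Theorem 2.* Proposition 1 covers $k=1$. For $k=2$, outcomes with $|C^+|=1$ are handled as in Proposition 2(3); that step did not use 0/1 utilities. So assume $C^+=\emptyset$.

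**Preprocessing.** Enumerate $z$. Divide the candidates into at most $r(r+3)$ *classes*, by deficit class and by the first index $i$ minimizing $u_i(c)$. Enumerate the number of pool members in each class. By Lemma 1, these numbers determine realizability. It remains to maximize $F(T)=\sum_{\{x,y\}\subseteq T}K(x,y)$ subject to the class counts.

Write $\kappa(x)=\min_i u_i(x)$. Within a class, $K(x,y)=\kappa(x)+\kappa(y)$, so $Q$ vanishes there.

**The main idea.** Fix an optimal set $T$. We describe a procedure that finds an optimal set using few *queries* for numbers $|T\cap Z|$. In the end, we try all possible answers.

The procedure maintains a partition into *blocks* that refines the classes, together with $|T\cap A|$ for each block $A$. For any set $A$, let $s(A)=\min(|A\cap T|,|A\setminus T|)$. The *potential* of the partition is
$$\Phi=\max_{\text{blocks }A,B}s(A)\,s(B)\,\Omega(A,B).$$
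For $x$ in a block $A$, define its marginal value
$$f(x)=\sum_{y\in T\setminus A}K(x,y)+(|T\cap A|-1)\,\kappa(x).$$
Suppose that we perform disjoint swaps, where swap $j$ replaces $x_j'\in T$ by $x_j\notin T$ from the same block. Expanding $F$ shows that it changes by
$$\sum_j\bigl(f(x_j)-f(x_j')\bigr)+\sum_{i<j}Q(x_i,x_i';x_j,x_j').\tag{3}$$
This identity holds for any starting set, with $f$ defined from that set. For the optimal set $T$, its value is at most zero. In particular, within each block, members of $T$ have $f$-values at least as large as nonmembers.

If $\Phi=0$, take any set with the known block counts. Swaps are possible only in blocks with $s>0$, so all $Q$-terms in (3) vanish. Sorting each block by marginal value then yields an optimal set.

Now let $\Phi>0$, let $p$ be the number of blocks, and let $g$ be a positive integer. We construct a partition with at most $3p$ blocks and potential at most $5\Phi/g$. Set
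$$c=(4g+1)^r,\qquad\theta=\frac1{pcg},\qquad t=\frac{6pg}{\theta}.$$
Blocks with $s(A)=0$ stay unchanged. Every other block $A$ is processed in two steps, both referring to the old partition.

**Step 1: Estimating marginal values.** For each block $B\ne A$, use Lemma 3 to split $B$ into cells $B'$ with $\Omega(A,B')\le\Omega(A,B)/t$, and query their counts. Choose any set with these counts, and use it in place of $T\setminus A$ to define an estimate $\hat f$ of $f$ on $A$.

Within $B$, the chosen set differs from $T$ by at most $\sum_{B'}s(B')\le s(B)$ swaps inside cells. Each swap alters a difference $f(x)-f(x')$ on $A$ by at most $\Omega(A,B)/t$. Hence any two values of $f-\hat f$ on $A$ differ by at most
$$\delta_A=\frac{p\Phi}{t\,s(A)}.$$

Let $\lambda$ be the $|T\cap A|$-th largest value of $\hat f$ on $A$.

- If $\hat f(x)>\lambda+\delta_A$, then $x\in T$. Otherwise, all members of $T\cap A$ would have estimates above $\lambda$.
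- If $\hat f(x)<\lambda-\delta_A$, then $x\notin T$. Otherwise, $x$ and all of $A\setminus T$ would have estimates below $\lambda$.

Let $A^\circ$ be the set of remaining members of $A$. Any two values of $f$ on $A^\circ$ differ by at most $3\delta_A$.

**Step 2: Splitting the block.** For each block $B$, partition $A^\circ$ into at most $c$ cells $A'$ with $\Omega(A',B)\le\Omega(A,B)/g$, and query their counts. Call a cell *light* if $s(A')<\theta s(A)$. Split $A$ into three parts and query their counts:

- $A^{\mathrm{in}}$ consists of the candidates shown in Step 1 to be in $T$, and of all light cells with at least half of their members in $T$.
- $A^{\mathrm{out}}$ consists of the candidates shown to be outside $T$, and of all members of other light cells that are not in $A^{\mathrm{in}}$.
- $A^*$ is the rest.

**The potential drops.** There are at most $pc$ light cells in $A$. Thus $|A^{\mathrm{in}}\setminus T|$ and $|A^{\mathrm{out}}\cap T|$ are at most $pc\,\theta s(A)=s(A)/g$. Every pair of new blocks involving such a part contributes at most $\Phi/g$ to the potential.

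It remains to consider nonempty $A^*,B^*$ with $A\ne B$. Choose $x,x'\in A^*$ and $y,y'\in B^*$ with $Q(x,x';y,y')=\Omega(A^*,B^*)$. Consider their cells in the partition of $A^\circ$ made for $B$ and the partition of $B^\circ$ made for $A$. None of these cells is light.

We can therefore insert $\alpha=\lceil\theta s(A)\rceil$ nonmembers of $T$ from the cell of $x$ and remove $\alpha$ members from the cell of $x'$. This is possible even if the two cells coincide. Likewise, perform $\beta=\lceil\theta s(B)\rceil$ swaps using the cells of $y$ and $y'$.

Moving one argument of $Q$ within its cell changes $Q$ by at most $\Omega(A,B)/g$. So (3) gives
$$0\ge-3\alpha\delta_A-3\beta\delta_B+\alpha\beta\left(\Omega(A^*,B^*)-\frac{4\,\Omega(A,B)}g\right).$$
Dividing by $\alpha\beta$ and multiplying by $s(A)s(B)$, we obtain
$$s(A)s(B)\,\Omega(A^*,B^*)\le\frac{4\Phi}g+\frac{6p\Phi}{t\theta}=\frac{5\Phi}g .$$
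Since $s$ cannot increase on subsets, the new potential is at most $5\Phi/g$. The round uses $(pg)^{O(1)}$ queries, as $r$ is fixed.

**Running time.** Start with the classes as blocks, so that $\Phi\le4Wm^2$. Put $R=\lceil\sqrt{\log_2(8Wm^2)}\rceil$ and $g=5\cdot2^R$. After at most $R$ rounds, the integer $\Phi$ is zero. There are never more than $r(r+3)3^R$ blocks, so the procedure makes $2^{O(R)}$ queries in total.

Run it with every sequence of answers from $\{0,\dots,m\}$. Abort runs that meet an undefined step or exceed the bounds above, and return the best output with the required class counts. The run with the true answers returns an optimal set. There are $(m+1)^{2^{O(R)}}=2^{2^{O(R)}}$ runs. ∎

**Corollary 1.** *Assume ETH, and fix $r$ and $k$. With unary utilities, Random-egal-CM is NP-hard if and only if $r\ge2$ and $k\ge3$.*

*Proof.* Theorem 1 gives hardness. In all other cases, Proposition 1 or Theorem 2 gives running time $2^{|I|^{o(1)}}$. Combined with a polynomial-time reduction from 3-SAT, this would contradict ETH. ∎

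### 4.4 Egalitarian with 0/1 Utilities: Doubly Exponential Time Is Needed

For two seats, deterministic tie-breaking allows running time $|I|^{O(r)}$. With 0/1 utilities, random tie-breaking allows $|I|^{O(r2^r)}$. We show that this exponential growth of the exponent is necessary under ETH.

**Theorem 3.** *Unless ETH fails, Random-egal-CM cannot be solved in $|I|^{O(2^{r/13})}$ time, even if $k=2$ and all utilities are 0 or 1. In particular, it cannot be solved in $2^{2^{o(r)}}|I|^{O(1)}$ time.*

*Proof.* Let $(G,h)$ be a CLIQUE instance with vertex set $[N]$. We may assume that $4\le h\le N$ and that $G$ has at least $\binom h2$ edges. We build an instance of Pool Selection without bonuses or forced candidates.

**Candidates.** Replace each edge $e=\{v,v'\}$, $v<v'$, by a path $v,e^1,e^2,v'$. The candidates are the vertices of the resulting graph $G'$. Original vertices have *kind* 0, and $e^j$ has kind $j$. Set $b=h+2\binom h2$.

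For each pair of kinds, assign *keys* to the candidates of these two kinds:

- For kinds $0,1$, vertex $v$ has key $v$, and $e^1$ has the smaller endpoint of $e$.
- For kinds $0,2$, vertex $v$ has key $v$, and $e^2$ has the larger endpoint of $e$.
- For kinds $1,2$, both $e^1$ and $e^2$ have key $e$.

Two candidates are adjacent in $G'$ exactly if their kinds differ and their keys for this pair of kinds agree. Encode the keys with $s=\lceil2\log_2N\rceil$ bits.

**Manipulators.** For each kind, create a manipulator who gives utility zero to all candidates of that kind. For each pair of kinds $i<j$, position $t\in[s]$, and bit $\beta$, create a further manipulator. This manipulator gives utility zero to the kind-$i$ candidates whose key has bit $\beta$ at position $t$, and to the kind-$j$ candidates whose key has bit $1-\beta$ there. All other utilities are one. Thus $r=6s+3\le12\log_2N+9$.

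Every pair of candidates has egalitarian value at most one. Its value is zero exactly if some manipulator gives zero to both members, that is, if they are nonadjacent. So $F(T)$ is the number of edges of $G'$ inside $T$.

**Correctness.** An $h$-clique with its subdivided edges forms a $b$-set $T$ with $F(T)=3\binom h2$.

Conversely, suppose that a $b$-set $T$ has $F(T)\ge3\binom h2$. Let it contain $h'$ original vertices and $e'$ entire four-vertex paths. An entire path contributes three edges and has two inner vertices. Any other path contributes at most as many edges as it has inner vertices in $T$. Hence $F(T)\le b-h'+e'$. Together with $|T|=b$, this gives
$$e'-h'\ge\binom h2-h\qquad\text{and}\qquad h'+2e'\le h+2\binom h2 .$$
These inequalities imply $h'\le h$. We also have $e'\le\binom{h'}2$. Since $h\ge4$, we have $\binom j2-j<\binom h2-h$ for all $0\le j<h$. Therefore $h'=h$ and $e'=\binom h2$, so $G$ has an $h$-clique.

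Lemma 2 preserves the 0/1 utilities and produces an instance of size $N^{O(1)}$. The stated running time would solve CLIQUE in $2^{O(N^{12/13}\log N)}=2^{o(N)}$ time. ∎

### 4.5 Egalitarian with Few Utility Values: A Diophantine Barrier

The fixed-parameter algorithms of [4] use integer linear programs over type counts and solve them with Lenstra's algorithm [7]. Under a lottery, the objective is a polynomial in these counts. We show that four seats suffice to encode any quartic polynomial.

**Theorem 4.** *Given an integer polynomial $p$ of degree at most four in $d$ variables and a positive integer $M$ in unary, one can construct in polynomial time an instance of Random-egal-CM with $k=4$ and $r+u_{\mathrm{diff}}=O(d^5)$. It is a yes-instance if and only if $p(x)\ge0$ for some $x\in\{0,\dots,M\}^d$.*

*Proof.* We again construct an instance of Pool Selection.

**Candidates.** There are $D=4(d+2)$ *groups* $(j,i)$, with $j\in[4]$ and $0\le i\le d+1$. Group $(j,0)$ has one forced candidate. Group $(j,i)$ has $M$ candidates for $i\in[d]$, and group $(j,d+1)$ has $dM$ candidates. Set $b=4(dM+1)$.

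Let $y_{j,i}$ count the pool members in group $(j,i)$. Call a feasible pool *proper* if
$$\Delta(y)=\sum_{j=2}^4\sum_{i=1}^{d+1}(y_{j,i}-y_{1,i})^2$$
is zero. The count vectors of proper pools correspond exactly to the points $x\in\{0,\dots,M\}^d$, via $y_{j,i}=x_i$ and $y_{j,d+1}=dM-\sum_{i\in[d]}x_i$.

With $x_0=1$, write $p(x)=\sum_\iota c_\iota\prod_{j=1}^4x_{\iota_j}$, where $\iota$ ranges over $\{0,\dots,d\}^4$. Set $c_\iota=0$ for the other $\iota\in\{0,\dots,d+1\}^4$, and let $\Gamma=\max_\iota|c_\iota|$. Define
$$\tilde p(y)=\sum_{\iota\in\{0,\dots,d+1\}^4}(c_\iota+\Gamma)\prod_{j=1}^4y_{j,\iota_j}.$$
Every pool has $0\le\tilde p(y)\le2\Gamma b^4$. A proper pool has $\tilde p(y)=p(x)+\Gamma(dM+1)^4$.

**Manipulators.** Put $\Lambda=2\Gamma b^4+1$, and define the concave function
$$\varphi(\nu)=\sum_\iota(c_\iota+\Gamma)\min_{j\in[4]}\nu_{j,\iota_j}-\Lambda\Delta(\nu)\qquad(\nu\in\mathbb R^D).$$
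For each $\nu\in\mathbb N^D$ with coordinate sum four, take an affine function $A_\nu\ge\varphi$ with integer coefficients and $A_\nu(\nu)=\varphi(\nu)$. To obtain it, replace each minimum by a coordinate that attains it at $\nu$, and replace $\Delta$ by its tangent at $\nu$.

Create one manipulator for each such $\nu$. Writing $A_\nu(\xi)=a_0+\sum_\tau a_\tau\xi_\tau$, this manipulator gives utility $a_0+4a_\tau$ to the candidates in group $\tau$. For a four-element set $S$ with group counts $\nu(S)$, we get
$$\operatorname{egal}(S)=4\min_\nu A_\nu(\nu(S))=4\varphi(\nu(S)).$$

**Correctness.** Summing over the four-element subsets $S$ of a pool gives
$$\sum_S\min_j\nu(S)_{j,\iota_j}=\prod_jy_{j,\iota_j}$$
and, for $j\ge2$,
$$\sum_S\bigl(\nu(S)_{j,i}-\nu(S)_{1,i}\bigr)^2=\binom{b-2}2(y_{j,i}-y_{1,i})^2+\binom{b-2}3(y_{j,i}+y_{1,i}).$$
The last term is linear in the counts, so bonuses depending only on the group can cancel it. The objective becomes
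$$4\left(\tilde p(y)-\Lambda\binom{b-2}2\Delta(y)\right).$$
It is negative on improper pools. It therefore reaches $4\Gamma(dM+1)^4$ exactly if some $x$ satisfies $p(x)\ge0$. After applying Lemma 2, we have $r\le D^4$ and $u_{\mathrm{diff}}\le rD+1$. ∎

**Corollary 2.** *Suppose that Random-egal-CM with $k=4$ is fixed-parameter tractable for $r+u_{\mathrm{diff}}$. Fix $\varepsilon>0$, a number $d$ of variables, and a degree. Then, given $H\ge2$ and an integer polynomial of this degree with coefficients bounded by $H$ in absolute value, one can decide in $O(H^\varepsilon)$ time whether it has a zero in $\{0,\dots,H\}^d$.*

*Proof.* Move the negative terms to the other side of the equation, and introduce an unknown for each intermediate sum and product. Add equations $x_i+x_i'=H$. This gives a constant number of equations of degree at most two over the nonnegative integers. All their solutions are bounded by $H^{O(1)}$.

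For a constant $\delta>0$, let $M=\lceil H^\delta\rceil$. Replace each unknown by $\sum_ta_tM^t$, using $O(1/\delta)$ new variables $a_t\in\{0,\dots,M\}$. The negated sum of the squared residuals of the equations is a polynomial of degree at most four. It has constantly many variables and encoding length $O(\log H)$, and it is nonnegative exactly at solutions.

Theorem 4 and the assumed algorithm decide this instance in $O((M+\log H)^c)$ time, where $c$ does not depend on $\delta$. Choose $\delta=\varepsilon/c$. ∎

**Corollary 3.** *If identical candidates are listed with binary multiplicities, then Pool Selection is NP-hard for $k=4$ and constant numbers of manipulators and groups of identical candidates.*

*Proof.* Manders and Adleman [9] proved that deciding whether $\alpha x^2+\beta y=\gamma$ has a solution in natural numbers is NP-complete, for positive integers $\alpha,\beta,\gamma$ given in binary. Apply the construction of Theorem 4 with $d=2$, $M=\gamma$, and $p=-(\alpha x^2+\beta y-\gamma)^2$. All multiplicities, utilities, and bonuses can be computed in time polynomial in the input length. ∎

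So, unless P = NP, one cannot efficiently translate the type multiplicities into an equivalent integer linear program with a bounded number of variables, even when the pool size is known.

## 5 Conclusion

Table 1 compares the two kinds of tie-breaking. The additive evaluations of [4] remain tractable under a lottery. The egalitarian evaluation acquires a new source of hardness, the choice of the pool, which is present even when finding the best egroup is easy.

*Table 1. Coalitional manipulation of $\ell$-Bloc, with $\ell$ part of the input. "Deterministic" means lexicographic, optimistic, or pessimistic.*

| Setting | Deterministic | Uniformly random |
|---|---|---|
| util or candegal | P [4] | P (Prop. 1) |
| egal, fixed $r\ge2$ and $k\ge3$ | P (Prop. 2) | strongly NP-complete (Thm. 1) |
| egal, fixed $r$, $k=2$, unary utilities | P (Prop. 2) | subexponential (Thm. 2) |
| egal, $k=2$, 0/1 utilities | polynomial of degree $O(r)$ (Prop. 2) | FPT for $r$ (Prop. 2); at least doubly exponential in $r$ under ETH (Thm. 3) |
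| egal, parameter $r+u_{\mathrm{diff}}$ | FPT [4] | as hard as bounded quartic integer maximization (Thm. 4) |

Two questions remain open. First, can fixed-parameter tractability for $r+u_{\mathrm{diff}}$ be excluded under a standard hypothesis? By Theorem 4, it would suffice to do so for quartic integer maximization with unary bounds, parameterized by the number of variables. Second, is the two-seat problem polynomial for every fixed $r$? Theorem 2 gives only a subexponential bound for unary utilities, and it leaves room for NP-hardness with binary utilities.
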